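# One Martingale Suffices: A Short Proof of the STORM Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for recurrent networks are commonly obtained from symmetrization, a complexity estimate, and a separate concentration argument. The finite-horizon bound for Simplicial Topological Recurrent Models (STORM) was proved in this way, using chaining. We give a direct proof. One elementary inequality, summed over the training sample, bounds the worst generalization gap by a constant plus a single bounded martingale. The only probabilistic result we quote is Hoeffding's lemma for one random variable. The theorem keeps its hypotheses, its model-dependent constants, and its confidence term, and its numerical constant drops from $30$ to $\sqrt{\pi/2}$. Our sensitivity lemma for the recurrent cell also yields the STORM stability theorem.

## 1 Introduction

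A recurrent model applies the same parameters at every time step, so its statistical behavior depends on how perturbations accumulate along a sequence. Anonymous (2026) studies this question for STORM, a gated network whose gates are filters on a simplicial complex. That paper proves stability under perturbations of the complex (its Theorem 1) and a uniform generalization bound of order $\sqrt{d/M}$ for $d$ parameters and $M$ trajectories (its Theorem 2). The generalization bound is our main subject. Its difficulty lies in avoiding the logarithmic factor produced by a union bound over one net.

**Related works.** The original proof shows that the predictor is Lipschitz in its parameters, as Chen et al. (2019) do for other recurrent networks. It then applies symmetrization, chaining, and McDiarmid's inequality. The shortest alternative we know replaces chaining by the vector-contraction inequality of Maurer (2016), and keeps the other two stages. We borrow Maurer's two-point Gaussian estimate, which we reprove. We also borrow the principle of Rakhlin & Sridharan (2015) that tail bounds can be deduced from inequalities valid for every sequence. Appendix A compares these approaches and a related regret bound in Hazan (2019).

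**Motivation.** Both the chaining and the contraction routes introduce a second sample and random signs to bound a mean, and then return to the original sample to control fluctuations. We work with the original sample throughout, and one telescoping sum supplies both terms of the bound.

**Contributions.**

- **C1. Uniform deviation.** We prove the statistical part without a second sample, random signs, nets, or a bounded-differences inequality.
- **C2. Sensitivity.** Writing each gate as one matrix product reduces the six deterministic lemmas used in the original generalization proof to one, with the same constants.
- **C3. Guarantees.** We recover the generalization theorem with $C=\sqrt{\pi/2}$ and the stability theorem with explicit constants.

## 2 Background

Fix a finite simplicial complex with $n_k$ simplices of order $k=0,\dots,K$. Let $\mathbf B_k$ be its boundary matrices, and let $\mathbf L_k^\downarrow=\mathbf B_k^\top\mathbf B_k$ and $\mathbf L_k^\uparrow=\mathbf B_{k+1}\mathbf B_{k+1}^\top$. A signal $\mathbf Z$ consists of one matrix $\mathbf Z^{(k)}$ with $n_k$ rows for each order. We use the norms

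$$\|\mathbf Z\|=\max_k\|\mathbf Z^{(k)}\|_F,\qquad \|\mathbf Z\|_{\rm stk}=\Big(\sum_k\|\mathbf Z^{(k)}\|_F^2\Big)^{1/2}.$$

A degree-$P$ filter at order $k$ multiplies each matrix $\mathbf A\mathbf Z^{(j)}$ on the right by its own coefficient matrix and adds the results. The pair $(\mathbf A,j)$ ranges over the *taps*

$$(\mathbf I,k),\quad ((\mathbf L_k^\downarrow)^p,k),\quad ((\mathbf L_k^\uparrow)^p,k)\qquad(1\le p\le P),$$

$$((\mathbf L_k^\downarrow)^p\mathbf B_k^\top,\,k-1),\quad ((\mathbf L_k^\uparrow)^p\mathbf B_{k+1},\,k+1)\qquad(0\le p\le P).$$

The second row is present only when cross-order injection is enabled, and taps involving a missing order are dropped. Each $\mathbf A$ is a product of at most $P+1$ Laplacian or boundary factors. Let $\nu(\mathbf A)\ge\|\mathbf A\|_{\rm op}$ be the product of their operator norms, with $\nu(\mathbf I)=1$.

## 3 STORM in Matrix Form

**Recurrence.** The state is $\mathcal S=(\mathbf h,\mathbf c)$, where $\mathbf h^{(k)},\mathbf c^{(k)}\in\mathbb R^{n_k\times H}$, and $\mathcal S_0=0$. Let $\mathcal T_k^X$ and $\mathcal T_k^H$ be the taps of the input and hidden branches. Form $\mathbf U^{(k)}(\mathbf h,\mathbf X)$ by placing side by side the blocks $\mathbf A\mathbf X^{(j)}$ for taps in $\mathcal T_k^X$, the blocks $\mathbf A\mathbf h^{(j)}$ for taps in $\mathcal T_k^H$, and the column $\mathbf 1_{n_k}$. Stack the coefficient matrices and the bias row of gate $g$ into $\mathbf\Theta_g^{(k)}$. The pre-activations are

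$$\mathbf G_g^{(k)}(\mathbf h,\mathbf X)=\mathbf U^{(k)}(\mathbf h,\mathbf X)\,\mathbf\Theta_g^{(k)},\qquad g\in\{\tau,i,z,o\}.\tag{1}$$

The cell acts entrywise:

$$\mathbf c^+=F(\mathbf G_\tau)\odot\mathbf c+\sigma(\mathbf G_i)\odot\tanh\mathbf G_z,\qquad \mathbf h^+=\sigma(\mathbf G_o)\odot\tanh\mathbf c^+,\tag{2}$$

where $\sigma$ is the sigmoid and $F(r)=\exp\big(-\Delta t/\operatorname{clamp}(\operatorname{softplus}(r),\tau_{\min},\tau_{\max})\big)$. Write $\Phi_t$ for this update with input $\mathbf X_t$, so that $\mathcal S_t=\Phi_t(\mathcal S_{t-1})$. The readout is

$$\mathbf Y_t^{(k)}=\mathbf h_t^{(k)}\mathbf W_{\rm out}^{(k)}+\mathbf 1(\mathbf b_{\rm out}^{(k)})^\top=[\mathbf h_t^{(k)},\mathbf 1]\,\mathbf\Theta_{\rm out}^{(k)},\qquad f_\theta(\mathbf X_{1:T})=\mathbf Y_T.$$

The vector $\theta=(\theta_{\rm rec},\theta_{\rm out})\in\mathbb R^d$ lists all coefficients, with $\theta_{\rm rec}=(\theta_\tau,\theta_i,\theta_z,\theta_o)$.

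## 4 Theoretical Analysis

This section states the results. Their proofs are in Appendix B.

**Assumptions.** Together with $\mathcal S_0=0$, the following are Assumptions E.6–E.11 of Anonymous (2026).

- **A1.** The complex, architecture, and time steps are fixed. We have $\|\mathbf X_t^{(k)}\|_F\le B_{X,k}$, $\;0<\tau_{\min}\le\tau_{\max}<\infty$, and $0<\Delta_{\min}\le\Delta t\le\Delta_{\max}<\infty$.
- **A2.** The parameters lie in a fixed nonempty set $\Theta\subset\mathbb R^d$ of finite Euclidean diameter $D_\Theta$.
- **A3.** The $M$ training pairs $(\mathbf X_{1:T},\mathbf Y^*)$ are i.i.d. from a law $\mathcal D$ under which the input bound holds almost surely. The loss $\ell$ takes values in $[0,B_\ell]$ and is $L_\ell$-Lipschitz in the prediction for $\|\cdot\|_{\rm stk}$.

**Constants.** Fix $\lambda>0$, and put $d_w(\mathcal S,\mathcal S')=\|\mathbf h-\mathbf h'\|+\lambda\|\mathbf c-\mathbf c'\|$ and $\Psi_t(q)=\sum_{j=0}^{t-1}q^j$. The cell determines

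$$\gamma=e^{-\Delta_{\min}/\tau_{\max}},\qquad B_c=\frac1{1-\gamma},\qquad c_F=\min\Big\{\frac{\Delta_{\max}}{\tau_{\min}^2},\frac4{e^2\Delta_{\min}}\Big\},$$

$$\mu=(\mu_\tau,\mu_i,\mu_z,\mu_o)=\Big((1+\lambda)B_cc_F,\ \frac{1+\lambda}4,\ 1+\lambda,\ \frac14\Big).$$

The filters and readout determine

$$A_{\rm rec}^2=\max_k\Big[n_k+\sum_{(\mathbf A,j)\in\mathcal T_k^X}\nu(\mathbf A)^2B_{X,j}^2+\sum_{(\mathbf A,j)\in\mathcal T_k^H}\nu(\mathbf A)^2n_jH\Big],$$

$$A_{\rm out}^2=(H+1)\max_kn_k,\qquad C_{\rm out}^2=\sum_k\sup_{\theta\in\Theta}\|\mathbf W_{\rm out}^{(k)}\|_{\rm op}^2.$$

Let $\overline W_g$ be the supremum over $\Theta$ of the Lipschitz constant, for $\|\cdot\|$, of the affine map $\mathbf h\mapsto\mathbf G_g(\mathbf h,\mathbf X)$. It is finite because $\Theta$ is bounded. Finally, set

$$q_\lambda=\max\Big\{\gamma\Big(1+\frac1\lambda\Big),\ \sum_g\mu_g\overline W_g\Big\},\qquad L_\Phi=A_{\rm rec}\|\mu\|_2,$$

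$$L_T=\sqrt{A_{\rm out}^2+\big[C_{\rm out}L_\Phi\Psi_T(q_\lambda)\big]^2}.$$

Expanding $\mu$ gives exactly the constants in equations (51), (56), and (58) of Anonymous (2026).

**Stability Under Topology Perturbations.** Take $\Theta=\{\theta\}$. For $0\le\eta\le\eta_0$, consider perturbed operators satisfying

$$\|\widehat{\mathbf B}_k-\mathbf B_k\|_{\rm op}\le\eta\|\mathbf B_k\|_{\rm op},\qquad \|\widehat{\mathbf L}_k^a-\mathbf L_k^a\|_{\rm op}\le C_L\eta\|\mathbf L_k^a\|_{\rm op}\quad(a\in\{\downarrow,\uparrow\}).\tag{3}$$

Hats mark the run with these operators and the same parameters and inputs. Put $\rho=\max\{1,C_L\}$ and $\kappa_0=(P+1)\rho(1+\rho\eta_0)^P$.

**Theorem 1** (Stability)**.** *Assume A1 and (3), and suppose that each $\Phi_t$ is $q$-Lipschitz for $d_w$ on the pair $\mathcal S_{t-1},\widehat{\mathcal S}_{t-1}$. Then, for all $t\ge1$,*

$$\|\mathbf Y_t-\widehat{\mathbf Y}_t\|_{\rm stk}\le C_{\rm out}\,\kappa\,\eta\,\Psi_t(q),\qquad \kappa=\kappa_0L_\Phi\|\theta_{\rm rec}\|_2.$$

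*For $q\le1$, the right side is at most $C_{\rm out}\kappa\,t\,\eta$.*

The original statement minimizes the left side over relabelings and permits an additional term $\kappa'\eta^2$. It follows with $\kappa'=0$.

**Generalization Bound.** Let $R$ and $\widehat R_M$ denote the expected and empirical risks.

**Theorem 2** (Finite-horizon generalization)**.** *Assume A1–A3 and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies*

$$R(f_\theta)\le\widehat R_M(f_\theta)+\sqrt{\frac\pi2}\,L_\ell D_\Theta L_T\sqrt{\frac dM}+B_\ell\sqrt{\frac{\log(1/\delta)}{2M}}.$$

*If $q_\lambda<1$, then $\Psi_T(q_\lambda)\le(1-q_\lambda)^{-1}$, so $L_T$ is bounded independently of $T$.*

This is the original Theorem 2 with $C=\sqrt{\pi/2}<1.26$. It requires neither convexity of $\Theta$ nor smoothness of the loss, and the displayed bound does not require contraction.

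## 5 Conclusion

The STORM generalization bound follows from two lemmas. One exchanges a training example for a Gaussian linear function, at the cost of a bounded, centered increment. The other compares two runs of the gated cell, and it also gives stability under topology perturbations.

# Appendix

## A Extended Related Work

**Contraction inequalities.** Maurer (2016), extending an argument of Meir & Zhang (2003), replaces signed Lipschitz functions one at a time by random linear functions. Our inequality (5) is the Gaussian two-point estimate behind that replacement. Symmetrization, Maurer's theorem, and McDiarmid's inequality together give the same numerical constant as Theorem 2, so our gain over that route is in the argument. Splitting the accumulated sum into two halves in Lemma B.1 lets the two-point estimate act on the centered loss itself, which removes symmetrization. The error in each replacement is then already a bounded martingale increment, which removes the separate bounded-differences argument.

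**Online learning.** Rakhlin & Sridharan (2015) derive uniform tail bounds by applying the Azuma–Hoeffding inequality to pathwise regret bounds. Potentials that replace future observations by noise, as $V_m$ does below, are the random playouts of Rakhlin et al. (2012). Hazan (2019, Algorithm 40 and Lemma 14.3) bounds the regret of a Gaussian perturbed leader on nonconvex Lipschitz costs by the Gaussian width, and uses the same width estimate as (7). That result offers another route to a bound of the form in Theorem 2. It involves a learning algorithm, the be-the-leader inequality, a stability lemma, and a tuned noise level. Here the martingale is given by a formula and those steps are unnecessary.

**Gated recurrences.** The bounded cell state and the gatewise Lipschitz estimates are standard for LSTMs (Miller & Hardt, 2018). Their STORM versions and constants are due to Anonymous (2026). Lemma B.2 reproves them as one estimate covering changes of state, parameters, and topology.

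## B Proofs

### B.1 Uniform Deviation via One Martingale

**Setting.** Let $\Theta$ satisfy A2. Let $\ell_\theta(x)\in[0,B]$ be measurable in $x$ and $L$-Lipschitz in $\theta$. For a probability law $\mathcal D$, write $\mathcal Db=\int b\,d\mathcal D$ and $R(\theta)=\mathcal D\ell_\theta$.

**Notation.** Let $\xi,\xi_1,\dots,\xi_M$ be independent $N(0,2\pi L^2\mathbf I_d)$ vectors, and let $\mathbb E$ average over these vectors only. Since a standard normal variable has mean absolute value $\sqrt{2/\pi}$,

$$\mathbb E|\langle\xi,v\rangle|=2L\|v\|_2\qquad(v\in\mathbb R^d).$$

All suprema below are of continuous functions on $\Theta$. They can be taken over a countable dense subset, so they are measurable. They are integrable because $\Theta$ is bounded.

**Lemma B.1** (One-example exchange)**.** *For bounded continuous $a:\Theta\to\mathbb R$, define*

$$b_a(x)=\sup_\theta\{\tfrac12a(\theta)+\ell_\theta(x)\}-\sup_\theta\tfrac12a(\theta)\ \in[0,B].$$

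*Then, for every $x$,*

$$\sup_\theta\{a(\theta)+R(\theta)-\ell_\theta(x)\}\le\mathbb E\sup_\theta\{a(\theta)+\langle\xi,\theta\rangle\}+\mathcal Db_a-b_a(x).\tag{4}$$

*Proof.* Adding a constant to $a$ shifts both sides equally, so assume $\sup a=0$. Let $\phi$ be the expected supremum in (4). For $u,v\in\Theta$, evaluating one supremum at $u$ and the other at $v$, in the better order, gives

$$\sup_\theta\{a(\theta)+\langle\xi,\theta\rangle\}+\sup_\theta\{a(\theta)-\langle\xi,\theta\rangle\}\ge a(u)+a(v)+|\langle\xi,u-v\rangle|.$$

Both suprema have mean $\phi$. Hence

$$\phi\ge\tfrac12a(u)+\tfrac12a(v)+L\|u-v\|_2\ge\big[\tfrac12a(u)-\ell_u(x)\big]+\big[\tfrac12a(v)+\ell_v(x)\big].\tag{5}$$

Taking the supremum over $v$ gives the first inequality below. Integrating $\frac12a(u)+\ell_u\le b_a$ gives the second:

$$\tfrac12a(u)-\ell_u(x)\le\phi-b_a(x),\qquad \tfrac12a(u)+R(u)\le\mathcal Db_a.$$

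Add them and take the supremum over $u$. □

**Proposition B.1** (Uniform deviation)**.** *If $x_1,\dots,x_M$ are i.i.d. from $\mathcal D$, then with probability at least $1-\delta$,*

$$\sup_\theta\sum_{m=1}^M\big(R(\theta)-\ell_\theta(x_m)\big)\le LD_\Theta\sqrt{\frac{\pi dM}2}+B\sqrt{\frac{M\log(1/\delta)}2}.$$

*Proof.* *Step 1: Telescoping.* Fix the sample. For $0\le m\le M$, put

$$V_m=\mathbb E\sup_\theta\Big\{\sum_{j\le m}\big(R(\theta)-\ell_\theta(x_j)\big)+\sum_{j>m}\langle\xi_j,\theta\rangle\Big\}.$$

We must bound $V_M$. For $m\ge1$, apply (4) with $x=x_m$, $\xi=\xi_m$, and

$$a_m(\theta)=\sum_{j<m}\big(R(\theta)-\ell_\theta(x_j)\big)+\sum_{j>m}\langle\xi_j,\theta\rangle.$$

Averaging over $\xi_{m+1},\dots,\xi_M$ gives $V_m\le V_{m-1}+\mathcal Db_m-b_m(x_m)$, where $b_m=\mathbb E\,b_{a_m}$. Therefore

$$V_M\le V_0+N,\qquad N=\sum_{m=1}^M\big(\mathcal Db_m-b_m(x_m)\big).\tag{6}$$

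*Step 2: The constant.* The vector $\zeta=\sum_j\xi_j$ is symmetric and $\mathbb E\|\zeta\|_2^2=2\pi L^2dM$. Thus

$$V_0=\tfrac12\,\mathbb E\sup_{u,v\in\Theta}\langle\zeta,u-v\rangle\le\tfrac12D_\Theta\,\mathbb E\|\zeta\|_2\le LD_\Theta\sqrt{\pi dM/2}.\tag{7}$$

*Step 3: The martingale.* If $B=0$, then $N=0$. Otherwise we use the standard exponential argument (Hoeffding, 1963; Azuma, 1967). Hoeffding's lemma states that, for measurable $b$ with values in $[0,B]$ and any real $s$,

$$\int e^{s(\mathcal Db-b)}\,d\mathcal D\le e^{s^2B^2/8}.$$

The function $b_m$ takes values in $[0,B]$ and is determined by $x_1,\dots,x_{m-1}$. Integrating over $x_M,\dots,x_1$ in that order shows that $e^{sN}$ has mean at most $e^{Ms^2B^2/8}$. Markov's inequality with $s=4r/(MB^2)$ gives $\Pr(N>r)\le e^{-2r^2/(MB^2)}$ for $r>0$. Take $r=B\sqrt{M\log(1/\delta)/2}$ and combine with (6) and (7). □

### B.2 Recurrent Sensitivity

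**Bounded states.** We have $0<F\le\gamma$ and $\gamma B_c+1=B_c$. Whatever the pre-activations, a run of (2) from zero therefore satisfies $|\mathbf c|\le B_c$ and $|\mathbf h|\le1$ entrywise. In particular, $\|\mathbf h^{(j)}\|_F^2\le n_jH$. Summing squared Frobenius norms over blocks gives

$$\|\mathbf U^{(k)}(\mathbf h,\mathbf X_t)\|_F\le A_{\rm rec},\qquad \|[\mathbf h^{(k)},\mathbf 1]\|_F\le A_{\rm out}.\tag{8}$$

**Lemma B.2** (Comparison of two runs)**.** *Let $\mathcal S_t$ be the STORM run with parameter $\theta\in\Theta$. Let $\mathcal S'_t$ follow (2) from zero, with the same time steps and with pre-activations $\mathbf G'_{g,t}$ satisfying*

$$\|\mathbf G'_{g,t}-\mathbf G_g(\mathbf h'_{t-1},\mathbf X_t)\|\le\varepsilon_g\qquad\text{for all }g,t.$$

*If each $\Phi_t$ is $q$-Lipschitz for $d_w$ on the pair $\mathcal S_{t-1},\mathcal S'_{t-1}$, then*

$$d_w(\mathcal S_t,\mathcal S'_t)\le\Psi_t(q)\,\|\mu\|_2\|\varepsilon\|_2.$$

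*The Lipschitz hypothesis always holds with $q=q_\lambda$.*

*Proof.* With $y=\Delta t/\tau$, the derivative of $\tau\mapsto e^{-\Delta t/\tau}$ is

$$\frac{\Delta t}{\tau^2}e^{-y}=\frac{y^2e^{-y}}{\Delta t}\le c_F\qquad(\tau\ge\tau_{\min}),$$

since $y^2e^{-y}\le4/e^2$. Softplus and clamp are $1$-Lipschitz, so $F$ is $c_F$-Lipschitz. Also, $\sigma$ is $\frac14$-Lipschitz, $\tanh$ is $1$-Lipschitz, and both are bounded by $1$.

Compare two applications of (2) whose incoming cell entries are bounded by $B_c$, and write $\delta$ for differences between them. Changing one factor at a time gives, entrywise,

$$|\delta\mathbf c^+|\le\gamma|\delta\mathbf c|+B_cc_F|\delta\mathbf G_\tau|+\tfrac14|\delta\mathbf G_i|+|\delta\mathbf G_z|,\qquad |\delta\mathbf h^+|\le|\delta\mathbf c^+|+\tfrac14|\delta\mathbf G_o|.$$

Taking norms,

$$\|\delta\mathbf h^+\|+\lambda\|\delta\mathbf c^+\|\le\gamma(1+\lambda)\|\delta\mathbf c\|+\sum_g\mu_g\|\delta\mathbf G_g\|.\tag{9}$$

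For the pair $\Phi_t(\mathcal S_{t-1}),\Phi_t(\mathcal S'_{t-1})$, we have $\|\delta\mathbf G_g\|\le\overline W_g\|\delta\mathbf h\|$, so (9) shows that $q=q_\lambda$ is valid. For the pair $\Phi_t(\mathcal S'_{t-1}),\mathcal S'_t$, we have $\delta\mathbf c=0$ and $\|\delta\mathbf G_g\|\le\varepsilon_g$, so (9) bounds their distance by $\|\mu\|_2\|\varepsilon\|_2$. By the triangle inequality,

$$d_w(\mathcal S_t,\mathcal S'_t)\le q\,d_w(\mathcal S_{t-1},\mathcal S'_{t-1})+\|\mu\|_2\|\varepsilon\|_2.\tag{10}$$

Iterate from $\mathcal S_0=\mathcal S'_0$. □

### B.3 Proof of Theorem 1

By (3), each factor of a tap changes by a relative amount at most $\rho\eta$. Expanding the product gives

$$\|\widehat{\mathbf A}-\mathbf A\|_{\rm op}\le\big((1+\rho\eta)^{P+1}-1\big)\nu(\mathbf A)\le\kappa_0\eta\,\nu(\mathbf A).$$

Summing over blocks as in (8) yields $\|\widehat{\mathbf U}^{(k)}-\mathbf U^{(k)}\|_F\le\kappa_0\eta A_{\rm rec}$, with both matrices evaluated at $(\widehat{\mathbf h}_{t-1},\mathbf X_t)$. By (1), Lemma B.2 applies with $\varepsilon_g=\kappa_0\eta A_{\rm rec}\|\theta_g\|_2$. Hence

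$$\|\mathbf Y_t-\widehat{\mathbf Y}_t\|_{\rm stk}\le C_{\rm out}\|\mathbf h_t-\widehat{\mathbf h}_t\|\le C_{\rm out}\,\kappa\,\eta\,\Psi_t(q).$$

For $q\le1$, we have $\Psi_t(q)\le t$. □

### B.4 Proof of Theorem 2

Discard the null set on which the input bound fails, and run $\theta,\theta'\in\Theta$ on the same input. By (1) and (8), Lemma B.2 applies with $\varepsilon_g=A_{\rm rec}\|\theta_g-\theta'_g\|_2$. It gives

$$\|\mathbf h_T-\mathbf h'_T\|\le L_\Phi\Psi_T(q_\lambda)\|\theta_{\rm rec}-\theta'_{\rm rec}\|_2.$$

At each order,

$$\mathbf Y_T-\mathbf Y'_T=(\mathbf h_T-\mathbf h'_T)\mathbf W_{\rm out}+[\mathbf h'_T,\mathbf 1](\mathbf\Theta_{\rm out}-\mathbf\Theta'_{\rm out}).$$

Using (8) and then Cauchy–Schwarz,

$$\|\mathbf Y_T-\mathbf Y'_T\|_{\rm stk}\le C_{\rm out}L_\Phi\Psi_T(q_\lambda)\|\theta_{\rm rec}-\theta'_{\rm rec}\|_2+A_{\rm out}\|\theta_{\rm out}-\theta'_{\rm out}\|_2\le L_T\|\theta-\theta'\|_2.$$

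For $x=(\mathbf X_{1:T},\mathbf Y^*)$, the loss $\ell_\theta(x)=\ell(f_\theta(\mathbf X_{1:T}),\mathbf Y^*)$ is therefore $L_\ell L_T$-Lipschitz in $\theta$. Apply Proposition B.1 with $L=L_\ell L_T$ and $B=B_\ell$, and divide by $M$. The assertion for $q_\lambda<1$ follows by summing the geometric series. □

### B.5 Interpretation

**Remark B.1** (Other sensitivity bounds)**.** The main text of Anonymous (2026) describes $q_\lambda$ and $L_\Phi$ as bounds on the one-step sensitivity to the state and to the parameters. They enter our proof only through the recursion (10). Theorem 2 thus holds for any valid uniform choice of these two bounds, as well as for the explicit choice in Section 4.

**Remark B.2** (Dependence on dimension)**.** The dimension enters Proposition B.1 only in (7). The exact value is $V_0=L\sqrt{2\pi M}\,w(\Theta)$, where $w(\Theta)$ is the mean of $\sup_\theta\langle\xi_0,\theta\rangle$ for a standard Gaussian vector $\xi_0$. The factor $D_\Theta\sqrt d$ in Theorem 2 may therefore be replaced by $2w(\Theta)$.

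## C Limitations and Future Work

We retain the worst-case constant $L_T$, which grows geometrically in $T$ when $q_\lambda>1$. We also retain the assumption of a bounded loss. Replacing the uniform sensitivity by one measured along the observed trajectories would require a further argument.
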